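# One Projection Is Not Enough: Exact Rates and Head Collapse for Momentum-Free MuonGS on a Two-Head Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

MuonGS (Glentis, Li and Hong, 2026) removes from each Muon update its component along the weight matrix. With exact gradients, exact orthogonalization, no momentum and a constant learning rate, it reaches stationarity at rate $O(T^{-1/2})$ on smooth scale-invariant objectives. The motivating examples, query and key matrices, have a larger symmetry under QK-Norm: each head can be rescaled separately. We show that, for the same idealized algorithm, the guarantee does not extend from one head to two.

Our example is a least-squares loss with three residuals, evaluated on normalized blocks of two heads. In its smallest form it has one parameter, a condition number $\chi\ge1$. For almost every initialization and all sufficiently small learning rates outside a countable set, the gradient norm averaged over the second half of training is $\Theta(T^{-(3-\chi)/8})$ if $\chi<3$, and stays bounded away from zero if $\chi\ge3$. For $\chi>3$ one head shrinks to the size of a few steps. For large $\chi$, every late iterate has gradient norm at least $1/20$. In all cases the weight norm and the accumulated effective learning rate grow like $\sqrt T$. Projecting each head separately restores a rate of $O(T^{-1/2}\log T)$ for every smooth objective of the normalized heads.

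## 1 Introduction

Muon (Jordan et al., 2024) takes steps whose size does not depend on the size of the gradient. On a scale-invariant loss, the weight norm therefore decides how much a step changes the model, and several recent optimizers control that norm directly. MuonGS (Glentis et al., 2026) subtracts from each update its component along the weight matrix, so that the Frobenius norm $r_t$ grows only at second order.

At a constant learning rate $\eta$, Glentis et al. prove that $r_t=O(\sqrt t)$ and that the accumulated effective learning rate $C_T=\sum_{t<T}\eta/r_t$ is $\Omega(\sqrt T)$. Their Proposition 4.2 turns this into an $O(T^{-1/2})$ stationarity rate for the exact, momentum-free method, provided that the loss is a $C^2$ function of $W/\|W\|_F$.

Their examples of scale-invariant weights are query and key matrices, and their dense models use QK-Norm (Henry et al., 2020) with six or eight heads. QK-Norm normalizes every head, so the loss is unchanged when each head is multiplied by its own positive factor. A nonconstant loss with this symmetry has no continuous extension to the whole Frobenius sphere, and the proposition does not cover it. *Is one projection per matrix enough when the matrix contains several normalized heads?*

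There is a reason to doubt it. If $O_t$ is the Muon direction, a MuonGS step can be written as

$$
W_{t+1}=(1+\varepsilon_t)W_t-\eta O_t,\qquad \varepsilon_t=\frac{\eta\langle W_t,O_t\rangle_F}{r_t^2}. \tag{1}
$$

The factor $1+\varepsilon_t$ multiplies all heads. When one head grows quickly, the projection compensates by shrinking the others as well.

**Our contribution.** We compute this effect exactly on a family of two-head least-squares objectives. The algorithm is the one in Proposition 4.2 of Glentis et al. The first two results below hold for almost every initialization and all sufficiently small constant learning rates outside a countable set.

- We find the exact exponent of the averaged gradient norm. For a $4\times6$ matrix it is $(3-\chi)/8$, where $\chi<3$ is the condition number of one measurement matrix. Every exponent in $(0,1/4]$ occurs, and convergence fails exactly when $\chi\ge3$.
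- For $\chi>3$, one head collapses to norm at most $4\eta$, and the averaged gradient stays above a constant independent of $\eta$. For large $\chi$ the same is true of every late iterate. Vanilla Muon, from the same initialization, keeps the gradient at $O(\eta)$.
- With one projection per head, the rate is $O(T^{-1/2}\log T)$ for every $C^2$ objective of the normalized heads. If heads have at least two rows and the matrix has at least six columns, no coarser grouping of heads guarantees stationarity in the second half of training.

## 2 Related Works

**Weight Norm Control.** Removing the radial part of an update goes back to AdamP (Heo et al., 2021), whose implementation can also project channel by channel. Kosson et al. (2024) control the rotation of individual neurons, and Muown (Lion et al., 2026) controls row norms. Acting on units smaller than a matrix is thus an established idea. Our contribution is to prove that MuonGS needs it. Hyperball (Wen et al., 2026) fixes the norm of the whole matrix, and Xiao et al. (2026) interpret it as a state-dependent rescaling, much as we read (1).

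**Several Scale-Invariant Groups.** Arora et al. (2019) prove that gradient descent tunes its own effective learning rate on any number of scale-invariant groups, because the gradient is orthogonal to each group. Our positive result adapts their argument and that of Glentis et al. The closest setting to our negative results is that of Kodryan et al. (2022). They study projected gradient descent with one constraint on the total norm of several groups, and describe a feedback that balances the groups. Muon's update need not be orthogonal to a head, and in our example the heads do not balance. Dividing out a shared multiplier is the device of Li and Arora (2020).

**Oscillation and Nonconvergence.** Arora et al. (2022) show that the oscillation of normalized gradient descent produces a second-order drift along a manifold of minimizers. A drift of this kind drives our example. Gonon et al. (2026) show that fixed-step Muon need not reach the minimizer of a quadratic, and Parshakova et al. (2026) prove nonconvergence on convex Lipschitz functions. Our objective is smooth, and the effective learning rate of the matrix decays like $t^{-1/2}$.

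## 3 Norm Control with Several Heads

Section 3.1 defines the objectives and the stationarity measure. Section 3.2 isolates the quantity through which the projection couples the heads. All longer proofs are in Appendix A.

### 3.1 Per-head scale invariance and stationarity

Split the rows of $W\in\mathbb R^{m\times n}$ into nonzero heads $W^{(1)},\dots,W^{(H)}$, and consider

$$
F(W)=f\left(\frac{W^{(1)}}{\|W^{(1)}\|_F},\dots,\frac{W^{(H)}}{\|W^{(H)}\|_F}\right). \tag{2}
$$

For $H=1$ this is the setting of Glentis et al. For $H\ge2$, suppose that $F$ extends continuously to all nonzero matrices. Scaling every head but the first to zero shows that $F$ depends only on $W^{(1)}$. In the same way it depends only on $W^{(2)}$, so it is constant. The natural smoothness assumption is therefore on $f$, as a function on a product of spheres.

The gradient of $f$ on this product has blocks

$$
G_t^{(h)}=\|W_t^{(h)}\|_F\,\nabla_{W^{(h)}}F(W_t).
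$$

Since $\|G_t\|_F\le r_t\|\nabla F(W_t)\|_F$, our lower bounds also apply to the gradient on the single Frobenius sphere. For even $T$, let

$$
\mathcal G_T=\frac2T\sum_{T/2\le t<T}\|G_t\|_F .
$$

Proposition 4.2 of Glentis et al. bounds the minimum over this window when $H=1$. Its proof also gives $\mathcal G_T=O(T^{-1/2})$.

### 3.2 The projection as a shared multiplier

Let $\operatorname{polar}(B)$ be the matrix obtained by replacing the nonzero singular values of $B$ by one. From now on, MuonGS means (1) with a constant $\eta>0$ and $O_t=\operatorname{polar}(\nabla F(W_t))$. Vanilla Muon is the same iteration with $\varepsilon_t=0$.

Define $\Pi_t=\prod_{s<t}(1+\varepsilon_s)$. When these factors are positive,

$$
\frac{W_{t+1}}{\Pi_{t+1}}=\frac{W_t}{\Pi_t}-\frac{\eta}{\Pi_{t+1}}O_t. \tag{3}
$$

Thus $W_t/\Pi_t$ follows vanilla Muon with a varying learning rate. Any component of $W$ that Muon leaves unchanged is multiplied by $\Pi_t$ under MuonGS. The bounds on $r_t$ and $C_T$ do not determine whether $\Pi_t$ grows or decays.

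## 4 MuonGS on Two Heads

### 4.1 A least-squares example

Fix $k\ge2$. Let $X$ be a $2\times2$ submatrix of the first head and $Y$ a $k\times2k$ submatrix of the second, with no column in common. We call all other entries of $W$ *idle*. Let

$$
A=[\,D\;\;0\,]\in\mathbb R^{k\times2k},\qquad D=\operatorname{diag}(d_1,\dots,d_k),\qquad d_1\ge\dots\ge d_k>0,\qquad \sum_i d_i=1 .
$$

The objective is

$$
F(W)=\frac{(X_{11}-X_{22})^2+(X_{12}+X_{21})^2}{2\|X\|_F^2}+\frac{\langle A,Y\rangle_F^2}{\|Y\|_F^2}. \tag{4}
$$

It has the form (2), and its minimum is zero. Three numbers describe the dynamics:

$$
\nu=k+2,\qquad \kappa=\frac{\|A\|_*}{\sigma_{\min}(A)}=\frac1{d_k}\ge k,\qquad a=\frac12\left(1-\frac\kappa\nu\right). \tag{5}
$$

For $k=2$ the example fits in a $4\times6$ matrix. With $\chi=d_1/d_2$, we then have $\kappa=1+\chi$ and $a=(3-\chi)/8$.

Every $2\times2$ matrix is a multiple of a rotation plus a multiple of a reflection. Write $X_0=u_0R+v_0S$ in this way, with $u_0\ge0$. Let $K_t$ consist of the last $k$ columns of $Y_t$. We call $W_0$ *$\Lambda$-admissible* if its heads are nonzero and

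$$
v_0\,(u_0^2-v_0^2)\,\langle A,Y_0\rangle_F\,\det K_0\ne0,\qquad \min\{u_0,\|K_0\|_F\}\ge r_0/\Lambda .
$$

Almost every matrix is admissible for some $\Lambda$. For large $\Lambda$ the admissible set has nonempty interior.

**Smoothness.** The objective (4) is singular at $X=0$ and $Y=0$, but the runs we study stay away from these sets. Appendix A.1 shows that $\|X_t\|_F/\|W_t^{(1)}\|_F$ and $\|Y_t\|_F/\|W_t^{(2)}\|_F$ remain at least $1/(1+\Lambda)$. Multiply each term of (4) by a smooth function of the corresponding ratio that vanishes near zero and equals one above $1/(2+\Lambda)$. The result is a $C^\infty$ function on the product of spheres, and the runs are unchanged. The theorems below therefore also hold for this smoothed objective.

If the idle entries of the two heads start at zero, the runs also coincide with those for the quadratic $f$ obtained by using head norms in the denominators of (4).

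### 4.2 Norm growth and stationarity

**Theorem 4.1 (Exact exponent and threshold).** *For every $A$ and $\Lambda$ there is $\eta_*>0$ with the following property. Let $W_0$ be $\Lambda$-admissible. For all but countably many $\eta\in(0,\eta_*r_0)$, MuonGS on (4) satisfies*

$$
r_t\sim\eta\sqrt{\nu t},\qquad C_T\sim2\sqrt{T/\nu},\qquad \Pi_t\sim c\,t^{a}
$$

*for some $c>0$. Moreover:*

1. *If $\kappa<\nu$, then $\|W_t^{(1)}\|_F=\Theta(t^a)$ and $\mathcal G_T=\Theta(T^{-a})$.*
2. *If $\kappa=\nu$, then $\|W_t^{(1)}\|_F=\Theta(1)$ and $\mathcal G_T=\Theta(1)$.*
3. *If $\kappa>\nu$, then $\|W_t^{(1)}\|_F\le4\eta$ and $\mathcal G_T\ge1/20$ for all large $t$ and $T$.*

*The constant $c$ and the constants in $\Theta$ may depend on $A$, $W_0$ and $\eta$.*

The exponent has a simple heuristic explanation. Both heads oscillate across their minimizers. In the first head Muon's direction is a fixed reflection up to sign, and the oscillation adds no norm. In the second head the polar factor tilts outward on both sides of the minimizer. The tilt is amplified by $1/\sigma_{\min}(A)$ and adds $\kappa\eta^2$ per step to the squared norm. The projection allows the whole matrix only $\nu\eta^2$ per step. A multiplier $t^a$ must make up the difference, which gives $\nu=\kappa+2a\nu$.

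Even a perfectly conditioned $A$ gives only $a=1/(k+2)\le1/4$. Once $\kappa>\nu$, the projection acts as a weight decay that the first head cannot offset until its norm is comparable to the step size.

Theorem 4.1 concerns averages, so it leaves open that an occasional iterate is nearly stationary. The next theorem excludes this when $A$ is sufficiently ill-conditioned.

**Theorem 4.2 (No late iterate is nearly stationary).** *There is an absolute constant $\kappa_0$ such that, if $\kappa\ge\kappa_0\nu$, the runs in Theorem 4.1 satisfy $\|G_t\|_F\ge1/20$ for all sufficiently large $t$.*

The failure is caused by the projection. From the same initialization, and for all small $\eta$ outside a countable set, vanilla Muon satisfies $\limsup_t\|G_t\|_F=O(\eta)$ (Appendix A.6). A smaller learning rate improves the long-run accuracy of vanilla Muon, but does not lower the floor of MuonGS.

### 4.3 Projecting each head

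Keep the direction $O_t=\operatorname{polar}(\nabla F(W_t))$, but project its blocks separately:

$$
\widetilde O_t^{(h)}=O_t^{(h)}-\frac{\langle W_t^{(h)},O_t^{(h)}\rangle_F}{\|W_t^{(h)}\|_F^2}W_t^{(h)},\qquad W_{t+1}^{(h)}=W_t^{(h)}-\eta\widetilde O_t^{(h)}. \tag{6}
$$

This update is still orthogonal to $W_t$, so $r_t=O(\sqrt t)$ and $C_T=\Omega(\sqrt T)$ continue to hold. In addition, no head can shrink.

**Proposition 4.3 (Stationarity with one projection per head).** *Let $f$ in (2) be $C^2$ on the product of spheres. For every initialization with nonzero heads and every constant $\eta>0$, the update (6) satisfies $\mathcal G_T=O(T^{-1/2}\log T)$.*

Between (1) and (6) lie the methods that partition the heads into groups and apply one projection to each group.

**Corollary 4.4 (Which groupings suffice).** *Suppose that every head has at least two rows and $n\ge6$. A grouped method satisfies*

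$$
\min_{T/2\le t<T}\|G_t\|_F\to0
$$

*for all $C^\infty$ functions $f$, all initializations with nonzero heads and all constant learning rates if and only if every group is a single head.*

**Table 1.** Long-run behavior on the smoothed example with $k=2$, for admissible initializations and small $\eta$ outside a countable set.

| Method | Norm of the first head | $\mathcal G_T$ |
|---|---|---|
| MuonGS, $\chi<3$ | $\Theta(t^{(3-\chi)/8})$ | $\Theta(T^{-(3-\chi)/8})$ |
| MuonGS, $\chi=3$ | $\Theta(1)$ | $\Theta(1)$ |
| MuonGS, $\chi>3$ | at most $4\eta$ | at least $1/20$ |
| Vanilla Muon | at least $u_0$ | $O(\eta)$ |
| One projection per head | nondecreasing | $O(T^{-1/2}\log T)$ |

## 5 Conclusion

The stationarity guarantee of MuonGS holds for one normalized head and fails for two. On a three-residual least-squares problem, the condition number of one head sets the convergence exponent of the other, and beyond a sharp threshold the second head drives the first to collapse. The norm and the accumulation of the whole matrix have the same asymptotics on both sides of the threshold, so neither detects the failure. One projection per head removes it.

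Our objective shares the symmetry of QK-Norm but is not an attention loss. The results are asymptotic and assume exact gradients, exact orthogonalization and no momentum. They do not show that collapse occurs in pretraining. It remains open how momentum and gradient noise change the threshold, and how small $\kappa_0$ can be.

## A Proofs

Norms and inner products without a subscript are Frobenius. Except in A.2 and A.7, we replace $W_t$ by $W_t/\eta$. Then $\eta=1$, the gradient $G_t$ is unchanged, and a small learning rate means a large $r_0$. We always take $r_0\ge10\sqrt\nu$. A hat denotes division by $\Pi_t$, as in $\hat u_t=u_t/\Pi_t$.

### A.1 Exact recursions

The gradient of (4) is supported on $X$ and $Y$, which share no row or column. Its polar factor is therefore computed separately on the two blocks. In particular $\|O_t\|^2\le\nu$, and the idle entries of $\hat W_t$ are constant.

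Let $\widetilde O_t=O_t-\varepsilon_tW_t$. Scale invariance gives $\langle\nabla F,\widetilde O_t\rangle=\|\nabla F\|_*$, so $\|\widetilde O_t\|\ge1$ whenever the gradient is nonzero. As in Glentis et al.,

$$
r_{t+1}^2-r_t^2=\|O_t\|^2-\frac{\langle W_t,O_t\rangle^2}{r_t^2}\in[1,\nu],\qquad |\varepsilon_t|\le\frac{\sqrt\nu}{r_t}\le0.1. \tag{7}
$$

**The first head.** At $X=uR+vS$, the first term of (4) equals $v^2/(u^2+v^2)$. Its gradient is

$$
\frac{uv}{(u^2+v^2)^2}\,(uS-vR).
$$

The matrix $R^\top S$ is symmetric with eigenvalues $\pm1$. For $u>0$ and $v\ne0$, the polar factor of the gradient is thus $\operatorname{sign}(v)S$ if $u>|v|$, and $-R$ if $u<|v|$. Hence $X_t=u_tR+v_tS$ with fixed $R$ and $S$, and there are two kinds of steps:

$$
\begin{aligned}
\text{swing }(u_t>|v_t|):&\quad u_{t+1}=(1+\varepsilon_t)u_t, & v_{t+1}&=(1+\varepsilon_t)v_t-\operatorname{sign}v_t,\\
\text{kick }(u_t<|v_t|):&\quad u_{t+1}=(1+\varepsilon_t)u_t+1, & v_{t+1}&=(1+\varepsilon_t)v_t.
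\end{aligned} \tag{8}
$$

They give $|\hat v_{t+1}|\le\max\{|\hat v_t|,\Pi_{t+1}^{-1}\}$ and $\hat u_t\le\hat u_{t+1}\le\max\{\hat u_t,|\hat v_t|+\Pi_{t+1}^{-1}\}$. Therefore

$$
\hat u_t\ge u_0,\qquad \max\{\hat u_t,|\hat v_t|\}\le r_0+2\max_{s\le t}\Pi_s^{-1}. \tag{9}
$$

**The second head.** Write

$$
\rho_t=\|Y_t\|,\quad \bar Y_t=\frac{Y_t}{\rho_t},\quad y_t=\langle A,Y_t\rangle,\quad \sigma_t=\operatorname{sign}y_t,\quad \psi_t=\frac{y_t}{\rho_t},\quad \omega_t=\frac{|y_t|}{\rho_t^2}.
$$

The gradient of the second term is $2\psi_tB_t/\rho_t$, where $B_t=A-\psi_t\bar Y_t$. With $E_t=\operatorname{polar}(B_t)$,

$$
Y_{t+1}=(1+\varepsilon_t)Y_t-\sigma_tE_t,\qquad y_{t+1}=(1+\varepsilon_t)y_t-\sigma_t\langle A,E_t\rangle. \tag{10}
$$

Here $|\langle A,E_t\rangle|\le\|A\|_*=1$ and $|\rho_{t+1}-\rho_t|\le2\sqrt\nu$.

Call a run *nondegenerate* if $v_ty_t(u_t^2-v_t^2)\ne0$ for all $t$. Outside A.2 we consider only such runs. If $K_t$ is invertible, then $B_t$ has full row rank, because its last $k$ columns are a nonzero multiple of $K_t$. Thus $E_t=(B_tB_t^\top)^{-1/2}B_t$ and

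$$
K_{t+1}=\big[(1+\varepsilon_t)I+\omega_t(B_tB_t^\top)^{-1/2}\big]K_t. \tag{11}
$$

By induction $K_t$ is always invertible, $\|\hat K_t\|$ is nondecreasing, and $\|O_t\|^2=\nu$.

Both $\|\hat X_t\|$ and $\|\hat Y_t\|$ are at least $r_0/\Lambda$, while the idle part of $\hat W_t$ has norm at most $r_0$. Each block therefore carries at least a fraction $1/(1+\Lambda)$ of the norm of its head. It follows that

$$
\frac{2u_t|v_t|}{u_t^2+v_t^2}\le\|G_t\|\le(1+\Lambda)\left(\frac{2u_t|v_t|}{u_t^2+v_t^2}+\frac{2|y_t|}{\rho_t}\right). \tag{12}
$$

**Expansion near the minimizers.** Let $E=\operatorname{polar}(A)=[\,I\;\;0\,]$. Near $A$, the polar map is analytic and is the gradient of the nuclear norm. Differentiating the polar decomposition gives its derivative $\mathcal H$ at $A$:

$$
\mathcal H[\,P\;\;Q\,]=\left[\ \Big(\frac{P_{ij}-P_{ji}}{d_i+d_j}\Big)_{ij}\quad D^{-1}Q\ \right].
$$

This operator is self-adjoint, with eigenvalues $0$, $2/(d_i+d_j)$ for $i<j$, and $1/d_i$. It is positive semidefinite, its largest eigenvalue is $\kappa$, and $\mathcal HE=\mathcal HA=0$.

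Suppose that $|y_t|\le2$ and $\rho_t$ is large. With constants depending only on $A$,

$$
\begin{aligned}
E_t&=E-\psi_t\mathcal H\bar Y_t+O(\psi_t^2),\\
\langle A,E_t\rangle&=1-\tfrac12\psi_t^2\langle\bar Y_t,\mathcal H\bar Y_t\rangle+O(|\psi_t|^3),\\
\langle E,E_t\rangle&=k-\tfrac12\psi_t^2\|\mathcal H\bar Y_t\|^2+O(|\psi_t|^3).
\end{aligned} \tag{13}
$$

The second line follows by expanding $\langle A,E_t\rangle=\|B_t\|_*+\psi_t\langle\bar Y_t,E_t\rangle$. The third follows from $\|E_t\|^2=\|E\|^2=k$. In particular, (10) gives $|y_{t+1}|\le1+O(1/\rho_t)\le2$.

Remove the oscillating component by setting $Z_t=Y_t-y_tE$, and let $b_t=\langle Z_t,E\rangle$. Then $\|Z_t\|=\rho_t+O(1)$. Apply the linear map $Y\mapsto Y-\langle A,Y\rangle E$ to (10). It annihilates $E$ and fixes the range of $\mathcal H$, so

$$
Z_{t+1}=(1+\varepsilon_t)Z_t+\omega_t\mathcal HZ_t+O(\rho_t^{-2}).
$$

Since $\varepsilon_t\omega_t=O(\rho_t^{-3})$, this gives

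$$
\hat Z_{t+1}=(I+\omega_t\mathcal H)\hat Z_t+O(\rho_t^{-3}\|\hat Z_t\|),\qquad \hat b_{t+1}=\hat b_t+O(\rho_t^{-3}\hat\rho_t). \tag{14}
$$

The first line of (13) also gives

$$
\langle W_t,O_t\rangle=e_t+\sigma_tb_t+|y_t|\big(k-\langle\bar Y_t,\mathcal H\bar Y_t\rangle\big)+O(1/\rho_t), \tag{15}
$$

where $e_t$ is the contribution of the first head and $|e_t|=2\min\{u_t,|v_t|\}$.

### A.2 Degenerate runs

**Lemma A.1.** *Fix an admissible $W_0$ and let $\bar\eta=r_0/(10\sqrt\nu)$. The run is nondegenerate for all but countably many $\eta\in(0,\bar\eta)$.*

*Proof.* We use the analytic singular value decomposition (Bunse-Gerstner et al., 1991). It states that a real-analytic matrix function on a compact interval factors as $U\Sigma V^\top$ with real-analytic factors, where $U$ and $V$ are orthogonal and $\Sigma$ is diagonal, with entries of either sign.

Let $J$ be an interval of learning rates with no degeneracy before time $t$. We claim that $W_t|_J$ extends analytically to $[0,\bar\eta]$, with $W_t(0)=W_0$, $\|W_t\|\ge r_0$ and $X_t\in\operatorname{span}(R,S)$. This is clear for $t=0$.

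Given the claim for $t$, the function $v_ty_t(u_t^2-v_t^2)$ is analytic on $[0,\bar\eta]$ and nonzero at $\eta=0$. It has finitely many zeros, which split $J$ into finitely many intervals $J'$. On each $J'$, the $X$-block of $O_t$ and the sign $\sigma_t$ are constant. The matrix $\rho_t^2A-y_tY_t$ is analytic on $[0,\bar\eta]$ and has full row rank on $J'$. Its signed singular values have constant signs on $J'$, so its polar factor extends analytically from $J'$ to $[0,\bar\eta]$.

Insert this extension of $O_t$ into (1). The resulting $W_{t+1}$ is analytic and equals $W_0$ at $\eta=0$. Its norm is at least $\|W_t\|$, because the step is orthogonal to $W_t$. This proves the claim for $t+1$, and each time step excludes only finitely many learning rates. ∎

### A.3 The second head keeps a fixed share of the norm

**Lemma A.2.** *There is $c_0>0$ such that, if $r_0$ is large enough in terms of $A$ and $\Lambda$, then $\rho_t\ge c_0r_t$ for all $t$ and $|y_t|\le2$ for all large $t$.*

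*Proof.* Set $c_1=\frac12e^{-2\pi\sqrt k}$ and $c_0=(5+3\Lambda/c_1)^{-1}$. The bound holds at time zero. Suppose that it holds before time $t$. By (7), taking $r_0$ large makes every $\rho_s$ with $s\le t$ large and makes $\sum_{s<t}\rho_s^{-3}\le3c_0^{-3}/r_0$ small. Since the condition $|y_s|\le2$ persists, the steps with $|y_s|>2$ form an initial interval.

Consider a step in that interval. The new iterate is a positive multiple of $Y_s-h\sigma_sE_s$, where $h=1/(1+\varepsilon_s)$. As $h<|y_s|$, the sign $\sigma_s$ does not change, and the angle between $Y$ and $\sigma_sA$ remains acute.

In the plane spanned by $A$ and $Y_s$, the unit vector $N=-\sigma_sB_s/\|B_s\|$ is orthogonal to $Y_s$ and points toward increasing angle. The step has component $h\|B_s\|_*/\|B_s\|\ge h$ along $N$, and component at most $h\sqrt k$ in size along $Y_s$. Its part in the plane therefore increases the angle by at least $1/(2\rho_s)$. Its part orthogonal to the plane can only increase an acute angle further. Hence

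$$
\sum_{s<t:\ |y_s|>2}\frac1{\rho_s}\le\pi. \tag{16}
$$

Each such step changes $\log\hat\rho_s$ by at most $2\sqrt k/\rho_s$. Over the initial interval, $\hat\rho$ thus changes by a factor of at most $e^{2\pi\sqrt k}$.

For the later steps, (14) and $\mathcal H\succeq0$ give $\|\hat Z_{s+1}\|\ge(1-O(\rho_s^{-3}))\|\hat Z_s\|$. So $\hat\rho$ loses at most a factor of two over any sequence of them. Altogether, $\hat\rho_t\ge c_1\hat\rho_s$ for all $s\le t$.

It follows that $\Pi_s^{-1}=\hat\rho_s/\rho_s\le\hat\rho_t$ and $r_0\le\Lambda\rho_0\le\Lambda\hat\rho_t/c_1$. By (9),

$$
\hat r_t\le\hat\rho_t+\|\hat X_t\|+r_0\le5\hat\rho_t+3r_0\le\hat\rho_t/c_0 .
$$

This completes the induction. Finally, $\sum_s1/\rho_s=\infty$ by (7), so (16) shows that the initial interval is finite. ∎

### A.4 Proof of Theorem 4.1

Take a nondegenerate run to which Lemma A.2 applies. Constants may now depend on the run. We have $\rho_t=\Theta(\sqrt t)$ and $\varepsilon_t=O(t^{-1/2})$.

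**Step 1: growth of the second head.** By (10) and (13), $y_{t+1}=y_t-\sigma_t+O(t^{-1/2})$. Squaring gives

$$
2|y_t|=1+y_t^2-y_{t+1}^2+O(t^{-1/2}).
$$

Since $\rho_{t+1}^{-2}-\rho_t^{-2}=O(t^{-3/2})$, summation by parts shows that $\sum_t(\omega_t-\frac12\rho_t^{-2})$ converges. In particular $\sum_t\omega_t=\infty$. The product $\Gamma_t=\prod_{s<t}(1+\kappa\omega_s)$ satisfies

$$
\log\Gamma_t=\frac\kappa2\sum_{s<t}\rho_s^{-2}+\text{const}+o(1). \tag{17}
$$

By (14), each step multiplies $\hat Z_t/\Gamma_t$ by $(I+\omega_t\mathcal H)/(1+\kappa\omega_t)$, up to a relative error $O(t^{-3/2})$. These operators have norm one and act as the identity on the top eigenspace of $\mathcal H$. On its complement, their products tend to zero. The errors are summable, so

$$
\hat Z_t/\Gamma_t\to Z_\infty,\qquad \mathcal HZ_\infty=\kappa Z_\infty. \tag{18}
$$

We check that $Z_\infty\ne0$. By (11), each step multiplies $\hat K_t/\Gamma_t$ on the left by

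$$
\frac{I+\omega_tD^{-1}}{1+\kappa\omega_t}+O(t^{-3/2}).
$$

The leading matrix is diagonal, with entries in $(0,1]$ and last entry one. Starting from a sufficiently late time $t_0$, every product of the perturbed matrices is within $1/2$ in operator norm of the unperturbed product, and so has norm at least $1/2$. Since $K_{t_0}$ is invertible, $\|\hat K_t\|/\Gamma_t$ is bounded away from zero. The matrix $K_t$ is a block of $Z_t$, so $Z_\infty\ne0$ and $\hat\rho_t\sim\|Z_\infty\|\Gamma_t$.

**Step 2: the multiplier.** We have $\rho_s^2\le r_0^2+\nu s$ and $\kappa/\nu\ge1/2$. Thus (17) gives

$$
\hat\rho_s/\hat\rho_t=O\big((s/t)^{1/4}\big),\qquad 1\le s\le t .
$$

Insert this into (9), using $\Pi_s^{-1}=\hat\rho_s/\rho_s$, and into the summed recursion for $\hat b_t$ in (14). It follows that $\|X_t\|$, $|b_t|$ and the norm of the idle entries are all $O(t^{-1/4}\rho_t)$.

By (15), $\langle W_t,O_t\rangle^2/r_t^2=O(t^{-1/2})$. Equation (7) now yields

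$$
r_t^2=\nu t+O(\sqrt t),\qquad \rho_t^2=\nu t+O(\sqrt t).
$$

This proves the claims about $r_t$ and $C_T$. By (17), $\hat\rho_t\sim c'\,t^{\kappa/(2\nu)}$ with $c'>0$. Hence $\Pi_t=\rho_t/\hat\rho_t\sim c\,t^a$.

**Step 3: oscillation of the first head.** First, $|v_t|\le2$ at arbitrarily late times. Otherwise, from some time on, $|\hat v_t|$ would be nonincreasing and at least $\Pi_{t+1}^{-1}$. By (8), $\hat u_t$ would stay bounded, while $\hat u_t-|\hat v_t|$ would increase by $\Pi_{t+1}^{-1}$ at every step. This contradicts $\sum_t\Pi_t^{-1}=\infty$.

Starting from $|v_t|\le2$ at a late time, at most three kicks occur in a row, because $\varepsilon_t\to0$. The next swing gives $|v|\le1+o(1)$, and every later swing gives $|v|\le1$. Thus

$$
|v_t|\le1+O\Big(\max_{t-3\le s<t}|\varepsilon_s|\Big)=1+o(1). \tag{19}
$$

Next we claim that

$$
\text{among any four consecutive iterates, one has }\min\{u,|v|\}\ge0.4. \tag{20}
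$$

A swing gives $|v_{t+1}|\ge1-1.1|v_t|$, so one of $|v_t|$ and $|v_{t+1}|$ is at least $0.4$. If steps $t$ and $t+1$ are both swings, then $u>|v|$ at both times, and (20) follows. Otherwise some step $s\in\{t,t+1\}$ is a kick, and $u_{s+1}\ge1$. If step $s+1$ is also a kick, then $|v_{s+1}|>1$. If it is a swing, then $u_{s+2}\ge0.9$, and one of $|v_{s+1}|$ and $|v_{s+2}|$ is at least $0.4$. This proves (20).

**Step 4: the three regimes.** If $a\ge0$, then (9) gives $u_t=\Theta(t^a)$, and the idle entries are $O(t^a)$. So the first head has norm $\Theta(t^a)$. By (12) and (19), $\|G_t\|=O(t^{-a})$. By (12) and (20), one iterate in every four has $\|G_t\|=\Omega(t^{-a})$. This proves parts 1 and 2.

If $a<0$, there are infinitely many kicks, since otherwise $u_t\to0$, contrary to (20). After a late kick, $u\le2+o(1)$ by (19). Until the next kick, $u$ is multiplied by a ratio $\Pi_t/\Pi_s\le1+o(1)$. Together with (20) and $\varepsilon_t\to0$, this gives

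$$
0.4-o(1)\le u_t\le2+o(1). \tag{21}
$$

The idle entries tend to zero, so $\|W_t^{(1)}\|^2\le10+o(1)<16$. At the iterates given by (20), the smaller of $u_t$ and $|v_t|$ is at least $0.2-o(1)$ times the larger. There (12) gives $\|G_t\|\ge0.3$ for large $t$. Averaging proves part 3. ∎

### A.5 Proof of Theorem 4.2

We show that $|v_t|$ stays away from zero by following the midpoints of the two oscillations. Let $\mu=\nu/\kappa$ be small, so that $a<0$. In this subsection $O(\mu)$ has an absolute constant, $O_*$ may depend on the run, and $t$ is large.

**Step 1: one-step equations.** By (14), $b_{t+1}=(1+\varepsilon_t)b_t+O_*(1/t)$. Since $\Pi_t\sim ct^a$ with $a<0$,

$$
|b_t|=O_*\Big(t^a\sum_{1\le s\le t}s^{-1-a}\Big)=O_*(1).
$$

Also $\langle A,E_t\rangle\in[1-o(1),1]$, so two applications of (10) give $|y_t|\le1$. By (18), $\langle\bar Y_t,\mathcal H\bar Y_t\rangle\to\kappa$ and $\|\mathcal H\bar Y_t\|^2\to\kappa^2$. Define

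$$
\delta_t=\frac{\kappa}{2r_t^2},\qquad \alpha_t=y_t-\frac{\sigma_t}2,\qquad \xi_t=\frac{b_t}\kappa,\qquad g_t=\xi_t-\alpha_t,\qquad \zeta_t=\sigma_t\Big(|v_t|-\frac12\Big).
$$

Then $|\alpha_t|\le1/2$ and $|y_t|=\sigma_t\alpha_t+1/2$. Equation (15) becomes the first line below. The other two follow from (10), (13) and $b_t=\langle Y_t,E\rangle-ky_t$:

$$
\begin{aligned}
\varepsilon_t&=\delta_t\big(2\sigma_tg_t-1+O(\mu)\big),\\
y_{t+1}&=(1+\varepsilon_t)y_t-\sigma_t+\sigma_t\delta_ty_t^2(1+o(1)),\\
\xi_{t+1}&=(1+\varepsilon_t)\xi_t+\sigma_t\delta_ty_t^2(1+O(\mu)).
\end{aligned} \tag{22}
$$

Both kinds of steps in (8) satisfy $|\zeta_{t+1}|\le\big|(1+\varepsilon_t)|v_t|-\frac12\big|$. For a swing, this is the inequality $\big||1-x|-\frac12\big|\le|x-\frac12|$. Therefore

$$
\zeta_{t+1}^2\le\zeta_t^2+\varepsilon_t\big(2\zeta_t^2+\sigma_t\zeta_t\big)+O_*(\delta_t^2). \tag{23}
$$

**Step 2: exceptional steps are isolated.** Call step $t$ a *slip* if $\sigma_{t+1}=\sigma_t$. By (22) and $|y_t|\le1$, a slip requires $|y_t|=1-O_*(\delta_t)$ and $\varepsilon_t+\delta_t(1+o(1))>0$. Hence, at a slip,

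$$
\alpha_t=\frac{\sigma_t}2+o(1),\qquad \alpha_{t+1}=-\frac{\sigma_t}2+o(1),\qquad \sigma_t\xi_t\ge\frac12-O(\mu). \tag{24}
$$

By (8), (19) and (22), the variables $\xi_t$ and $\zeta_t^2$ change by $O_*(\delta_t)$ at every step. The same holds for $\alpha_t$ except at slips, and for $\zeta_t$ except at slips and kicks.

Measure time by the clock $\tau_t=\sum_{s<t}\delta_s$, which tends to infinity. By (24), between two slips either $\alpha$ or $\xi$ must move by at least $1/2$. By (19) and (21), between two kicks $u$ must fall from at least $1.4-o(1)$ to at most $1+o(1)$. So consecutive slips are separated by a fixed positive clock time, and so are consecutive kicks.

**Step 3: averaging.** Let $\phi$ be a polynomial. Over a late window of bounded clock length,

$$
\sum_t\sigma_t\delta_t\,\phi(\alpha_t,\xi_t,\zeta_t)=o(1). \tag{25}
$$

Indeed, two consecutive terms cancel up to $O_*(\delta_t^2)$, except at the boundedly many slips and kicks in the window.

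Take any sequence of times tending to infinity, and shift the clock so that each of them is at zero. By Step 2 and the Arzelà–Ascoli theorem, a subsequence converges to bounded functions on $\mathbb R$. The limits of $\xi$ and $\zeta^2$ are Lipschitz. The limits of $\alpha$ and $\zeta$ are Lipschitz between isolated jumps, and the limiting slips obey (24) without the $o(1)$ terms.

Substitute $y=\alpha+\sigma/2$ and $y^2=\alpha^2+\sigma\alpha+1/4$ into (22) and (23). By (25), the terms that are odd in $\sigma$ vanish in the limit. Almost everywhere,

$$
\begin{aligned}
\dot\xi&=\alpha-\xi+O(\mu)(1+|\xi|),\\
\dot\alpha&=\xi-\alpha+O(\mu)\qquad\text{between slips},\\
\tfrac{d}{d\tau}\zeta^2&\le2g\zeta-2\zeta^2+O(\mu)\le g^2-\zeta^2+O(\mu).
\end{aligned} \tag{26}
$$

**Step 4: bounding the midpoint.** The function $\xi$ is bounded on all of $\mathbb R$, and $|\alpha|\le1/2$. The first equation of (26) gives $\sup|\xi|\le\frac12+O(\mu)(1+\sup|\xi|)$. For small $\mu$ this implies $\sup|\xi|\le\frac12+O(\mu)$.

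By (24), $\xi=\sigma/2+O(\mu)$ at a slip of sign $\sigma$. The sum $\alpha+\xi$ therefore jumps from $\sigma+O(\mu)$ to $O(\mu)$, and $g$ jumps to $\sigma+O(\mu)$. Between slips,

$$
\dot\alpha+\dot\xi=O(\mu),\qquad \dot g=-2g+O(\mu).
$$

The first equation shows that slips are at least $c/\mu$ apart, for an absolute constant $c>0$. The second shows that $g^2\le e^{-4x}+O(\mu)$, where $x$ is the time since the last slip, or $x=\infty$ if there has been none.

Let $x_0<x_1<\cdots$ be the times elapsed since the slips that precede time zero. Integrating the last line of (26) from $-\infty$ gives

$$
\zeta^2(0)\le\sum_j\frac{e^{-x_j}-e^{-4x_j}}3+O(\mu)\le4^{-4/3}+O(\mu).
$$

Here $4^{-4/3}<0.158$ is the maximum of the first summand, and the remaining summands total $O(\mu)$ because $x_j\ge jc/\mu$.

The sequence of times was arbitrary. If $\mu$ is below an absolute constant, we obtain $\limsup_t\zeta_t^2<0.16$. Thus $0.1\le|v_t|\le0.9$ for all large $t$. By (21), the smaller of $u_t$ and $|v_t|$ is at least $1/20-o(1)$ times the larger. The lower bound in (12) is then at least $0.09$ for all large $t$. ∎

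### A.6 Vanilla Muon on the example

Now $\varepsilon_t=0$ and $\Pi_t=1$. Equations (8)–(13) and the proof of Lemma A.1 still apply. They give $u_t\ge r_0/\Lambda$ and $\rho_t\ge\|K_0\|\ge r_0/\Lambda$.

The derivation of (16) needs only that $\rho_t$ is large, and $\sum_t1/\rho_t=\infty$ because $\rho_t\le\rho_0+\sqrt k\,t$. So eventually $|y_t|\le2$. The derivation of (19) needs only $\varepsilon_t\to0$ and $\sum_t\Pi_t^{-1}=\infty$, so eventually $|v_t|\le1$. By (12), in the original units,

$$
\limsup_t\|G_t\|\le6\Lambda(1+\Lambda)\,\eta/r_0. \qquad ∎
$$

### A.7 Proofs of Proposition 4.3 and Corollary 4.4

Let $p=\min\{m,n\}$, $r_t^{(h)}=\|W_t^{(h)}\|$ and $x_{h,t}=\eta\|\widetilde O_t^{(h)}\|/r_t^{(h)}$. Orthogonality gives

$$
\big(r_{t+1}^{(h)}\big)^2=\big(r_t^{(h)}\big)^2(1+x_{h,t}^2),\qquad r_t^2\le r_0^2+p\eta^2t .
$$

In particular $x_{h,t}\le\bar x:=\eta\sqrt p/\min_hr_0^{(h)}$.

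Divide each head of both $W_t$ and $W_{t+1}$ by $r_t^{(h)}$. This leaves both objective values unchanged. Along the segment between the rescaled matrices, every head has norm in $[1,1+\bar x]$. Let $L$ bound the Hessian of $F$ on this compact set. Since $\nabla_{W^{(h)}}F$ is orthogonal to $W^{(h)}$, Taylor's theorem gives

$$
F(W_{t+1})\le F(W_t)-\eta\|\nabla F(W_t)\|_*+\frac L2\sum_hx_{h,t}^2 .
$$

For $0\le x\le\bar x$ we have $x^2\le(1+\bar x^2)\log(1+x^2)$. Summing over time,

$$
\eta\sum_{t<T}\|\nabla F(W_t)\|_*\le\max f-\min f+L(1+\bar x^2)\sum_h\log\frac{r_T^{(h)}}{r_0^{(h)}}=O(\log T).
$$

For $t<T$, we also have $\|G_t\|\le r_T\|\nabla F(W_t)\|_*$ with $r_T=O(\sqrt T)$. This proves Proposition 4.3, and with it the "if" direction of Corollary 4.4.

Conversely, suppose that a group contains two heads. Place $X$ and $Y$ in them, with $k=2$ and $\kappa\ge4\kappa_0$, and use the smoothed objective of Section 4.1. The gradient and its polar factor vanish outside this group, so the rows of the group follow MuonGS exactly. Theorem 4.2 provides an initialization and a learning rate for which $\|G_t\|\ge1/20$ at all large times. ∎
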